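# The possible orders of maximizers in semidefinite, hyperbolic and copositive programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear conic program over a hyperbolicity cone, such as the semidefinite cone, or over the copositive cone. Suppose that its optimal set is nonempty and bounded and that its objective is not constant on the feasible set. The widths of the set of ε-optimal solutions then behave like powers $\varepsilon^\delta$. We prove, without a constraint qualification, that these exponents together with $0$ form a *mediated set*: every member other than $0$ and $1$ is the midpoint of two others. Every mediated subset of $[0,1]$ occurs. This determines all orders that a unique maximizer can have for a given number of variables. In semidefinite and hyperbolic programming it also does so for a given matrix order or degree $k\ge2$.

We derive two consequences. Under Slater's condition, the central path of such a semidefinite or hyperbolic program is analytic in $\mu^{1/q}$ for some $q\le 2^{k-2}$, and this bound is sharp. Moreover, the second order cone and semidefinite representations of rationally weighted geometric means built from smallest mediated sets are optimal among all representations.

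## 1 Order of maximizers

The order of a maximizer measures how far a nearly optimal point can be from the optimal one. We ask which orders are possible for a conic program

$$
(P)\qquad \max\ c^Tx\quad\text{s.t.}\quad B-\mathcal Ax\in\mathcal K ,
$$

where $x\in\mathbb R^n$, the map $\mathcal A$ is linear and $\mathcal K$ is a closed convex cone. We write $\mathcal F_P$ for the feasible set, $\mathcal F^*$ for the optimal set and $v$ for the optimal value. The following is assumed of $(P)$ throughout.

**Assumption 1.1.** The set $\mathcal F^*$ is nonempty and bounded, and $\mathcal F^*\ne\mathcal F_P$.

**Definition 1.2.** The program $(P)$ has *order* $p>0$ if there is a $\gamma>0$ such that

$$
v-c^Tx\ \ge\ \gamma\,\operatorname{dist}(x,\mathcal F^*)^p\qquad\text{for all }x\in\mathcal F_P\text{ near }\mathcal F^*.
$$

The smallest such $p$, if it exists, is the *exact order*.

For $\mathcal F^*=\{\bar x\}$ this is the order of the maximizer $\bar x$ studied by Dür, Jargalsaikhan and Still [DJS15], who characterize the case $p=1$. The following is known.

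- Over arbitrary convex sets every real $p\ge1$ occurs, and a unique maximizer may have no order [GLT95].
- Over a compact semi-algebraic convex set, a generic objective has a second order maximizer [BDL11].
- In semidefinite programming (SDP) and copositive programming (COP), the order can be arbitrarily high, see [DJS15].

For SDP, Sturm's error bound gives the largest possible order.

**Theorem 1.3.** [Stu00] If $\mathcal K=\mathcal S^k_+$, then $(P)$ has order $2^d$, where $d\le k-1$ is the singularity degree of the system describing $\mathcal F^*$.

Sturm also showed that $2^{k-1}$ is attained. Later work relates the singularity degree to slow convergence [SWW21, Pat26] and extends the bound to unbounded regions [NLL26]. These results do not say which numbers below $2^{k-1}$ are exact orders. We answer this by looking at all directions at once.

Let $\mathcal K$ be semi-algebraic, fix $\bar x\in\mathcal F^*$, and put $\mathcal F_\varepsilon=\{x\in\mathcal F_P\mid c^Tx\ge v-\varepsilon\}$. We write $a\asymp b$ if $a/b$ stays between positive constants as $\varepsilon\downarrow0$. For $u\in\mathbb R^n$, the semi-algebraic function

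$$
\varepsilon\mapsto\max_{x\in\mathcal F_\varepsilon}|u^T(x-\bar x)|
$$

is either zero or $\asymp\varepsilon^\delta$ with $\delta$ rational. Boundedness and convexity give $0\le\delta\le1$, and $u=c$ gives $\delta=1$.

**Definition 1.4.** The *exponent set* $W$ of $(P)$ consists of $0$ and all these numbers $\delta$.

**Definition 1.5.** A finite subset of $[0,1]$ containing $0$ and $1$ is *mediated* if each of its other elements is the midpoint of two distinct elements, called its *parents*.

Let $\theta$ be the smallest positive element of $W$. If the maximizer is unique, then $\max_{\mathcal F_\varepsilon}\|x-\bar x\|\asymp\varepsilon^\theta$, so the exact order is $1/\theta$.

**Example 1.6.** [SDP with a maximizer of exact order 3] Consider

$$
\max\ -x_1\quad\text{s.t.}\quad
\begin{pmatrix}1&x_3\\x_3&x_2\end{pmatrix}\in\mathcal S^2_+,\qquad
\begin{pmatrix}x_3&x_2\\x_2&x_1\end{pmatrix}\in\mathcal S^2_+ .
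$$

Feasible points satisfy $0\le x_3\le x_1^{1/3}$ and $0\le x_2\le x_1^{2/3}$, and $(t^3,t^2,t)$ is feasible for $t\ge0$. Thus $W=\{0,\frac13,\frac23,1\}$, which is mediated.

Our main result is that the exponent sets of semidefinite, hyperbolic and copositive programs satisfying Assumption 1.1 are exactly the mediated sets (Theorems 3.6 and 4.2). Sections 5 and 6 apply the underlying theorem to the central path and to the size of conic representations.

Mediated sets were introduced by Reznick [Rez89] in the study of sums of squares. Their use for *constructing* conic representations is known [Wan24, BMA24]. Midpoint inequalities between exponents also appear in the analysis of large SDP solutions [PT24], and they describe tropical spectrahedra under a genericity assumption on the data [AGS20]. What we add is that exact midpoint relations are *necessary* in every instance, however degenerate. The proof reweights exponents by a strictly convex function, which is related in spirit to the positive maps on series fields used in [BKT22].

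## 2 Exponents of convex cones

In this section, we collect the facts that need only convexity, and we show that all mediated sets occur. The first lemma controls denominators.

**Lemma 2.1.** Let $W_0\subseteq W\subset\mathbb R$ be finite sets and $N=|W\setminus W_0|$. Suppose that each $\delta\in W\setminus W_0$ is the midpoint of two chosen distinct parents in $W$. Then every function on $W_0$ has a unique extension to $W$ whose value at each $\delta\notin W_0$ is the mean of its values at the parents. The new values are convex combinations of the given ones, with coefficients in $\frac1q\mathbb Z$ for an integer $1\le q\le2^N$.

In particular, a mediated set with $N+2$ elements has a common denominator $q\le 2^N$.

*Proof.* The conditions form a linear system with matrix $2I-M$, where the $0/1$ matrix $M$ records the parents outside $W_0$. Consider the random walk that moves to either parent with probability $\frac12$. It reaches $W_0$ within $N$ steps if it always takes the smaller parent. Hence $M/2$ has spectral radius less than one, and the unique solution is the expected value at the point of arrival. Moreover,

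$$
q:=\det(2I-M)=2^N\exp\Big(-\sum_{j\ge1}\tfrac1j\operatorname{tr}\big((M/2)^j\big)\Big)\in(0,2^N].
$$

Now apply Cramer's rule. ∎

It is convenient to work with cones. Let $C$ be a closed convex semi-algebraic cone with linear span $V\neq\{0\}$. Interiors and boundaries refer to $V$. Let $\ell_1,\dots,\ell_m$ be linear forms that are nonnegative on $C$ and have no common zero in $C\setminus\{0\}$, and let $w\in\mathbb Q^m$. We call $(C,\ell,w)$ a *weighted cone*. The sets

$$
S_\varepsilon=\{z\in C\mid \ell_i(z)\le\varepsilon^{w_i},\ i=1,\dots,m\}
$$

are compact and span $V$. So every nonzero linear form $u$ on $V$ has a rational exponent $\omega(u)$ with $\max_{S_\varepsilon}|u|\asymp\varepsilon^{\omega(u)}$. The values of $\omega$ form the *exponent set* $W$ of the weighted cone.

The forms with $\omega\ge\delta$, together with $0$, make up a subspace. Choose coordinates $z_1,\dots,z_r$ on $V$ such that each of these nested subspaces is spanned by some of the coordinates. Then

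$$
\omega\Big(\sum_j\beta_jz_j\Big)=\min\{\omega(z_j)\mid\beta_j\ne0\}. \tag{2.1}
$$

In particular $|W|\le\dim V$. Grouping the coordinates by exponent gives $V=\bigoplus_{\delta\in W}V_\delta$. For $t>0$, let $g_t$ act on $V_\delta$ as multiplication by $t^\delta$. Let $\ell_i^0$ be $\ell_i$ composed with the projection onto $V_{w_i}$, or zero if $w_i\notin W$.

We say that closed sets converge if their distance functions converge pointwise. For convex sets, every compact subset of the interior of the limit then eventually lies in the interiors of the converging sets.

**Lemma 2.2.** As $\varepsilon\downarrow0$, the cones $C_\varepsilon=g_\varepsilon^{-1}C$ converge to a closed convex cone $C_0$ with the following properties.

(a) $g_tC_0=C_0$ for all $t>0$.

(b) There is an $R$ with $\|z\|\le R\max_i\ell^0_i(z)$ on $C_0$. Hence $C_0\cap V_\delta=\{0\}$ for $\delta\notin\{w_1,\dots,w_m\}$.

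(c) $\operatorname{int}C_0\neq\emptyset$.

*Proof.* For each $z$, the function $\operatorname{dist}(z,C_\varepsilon)$ is bounded and semi-algebraic in $\varepsilon$. So the limit exists. Part (a) follows from $g_t^{-1}C_\varepsilon=C_{t\varepsilon}$.

The sets $g_\varepsilon^{-1}S_\varepsilon$ lie in a ball of fixed radius $R$. By homogeneity,

$$
\|z\|\le R\max_i\varepsilon^{-w_i}\ell_i(g_\varepsilon z)\qquad\text{for } z\in C_\varepsilon .
$$

Since $0\le\ell_i\le\varepsilon^{w_i}$ on $S_\varepsilon$, formula (2.1) shows that $\varepsilon^{-w_i}\ell_i\circ g_\varepsilon\to\ell_i^0$. This proves (b).

By (a), the span of $C_0$ is a direct sum of subspaces of the $V_\delta$. If it were not $V$, some nonzero form $u$ in the coordinates of a single $V_\delta$ would vanish on $C_0$. But $\omega(u)=\delta$ by (2.1). So $|u|$ is bounded away from zero at suitable points of $g_\varepsilon^{-1}S_\varepsilon$. These points accumulate in $C_0$, a contradiction. ∎

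To apply this to $(P)$, translate so that $\bar x=0$, and put

$$
C=\{(x_0,x)\mid x_0\ge0,\ x_0B-\mathcal Ax\in\mathcal K\},\qquad
\ell=(x_0,-c^Tx),\qquad w=(0,1). \tag{2.2}
$$

By Assumption 1.1 this is a weighted cone. Since $(1,0)\in C$, the projection of $S_\varepsilon$ to the $x$-space is $\mathcal F_\varepsilon$. A form $\beta x_0+u^Tx$ with $\beta\ne0$ has exponent $0$. Thus (2.2) has the same exponent set as $(P)$, and $|W|\le n+1$.

**Proposition 2.3.** Let $\Lambda$ be a mediated set with $k$ elements, and let $\Lambda\subseteq W\subseteq\frac12(\Lambda+\Lambda)$. Then $W$ is the exponent set of an SDP with $k\times k$ matrices, $|W|-1$ variables, a Slater point and a unique maximizer. If $W=\Lambda$, the same data define a copositive program with these properties.

*Proof.* Take variables $x_\delta$ for $\delta\in W\setminus\{0\}$, and put $x_0=1$. Define a symmetric matrix $X$ indexed by $\Lambda$ with diagonal entries $X_{\lambda\lambda}=x_\lambda$. For each $\delta\in W\setminus\{0,1\}$ choose parents $\lambda<\lambda'$ in $\Lambda$ and put $X_{\lambda\lambda'}=-x_\delta/k$. Different $\delta$ use different positions. All other entries are zero. We maximize $-x_1$ subject to $X\in\mathcal S^k_+$. The point $x=0$ is optimal.

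The point $x_\delta=\varepsilon^\delta$ is strictly feasible, since $X$ becomes strictly diagonally dominant after scaling on both sides with $\operatorname{diag}(\varepsilon^{-\lambda/2})$.

Conversely, let $x\in\mathcal F_\varepsilon$, $u_\delta=|x_\delta|/\varepsilon^\delta$ and $U=\max_\delta u_\delta$. We have $u_0=1$ and $u_1\le1$. For the other $\delta$, the $2\times2$ minors give $u_\delta^2\le k^2Uu_\lambda$, where $\lambda$ is the smaller parent. Number the elements of $W$ increasingly by $j=0,1,\dots$. By induction, the $j$th element satisfies $u_\delta\le k^2U^{1-2^{-j}}$. Hence $U$ is bounded independently of $\varepsilon$.

So the maximizer is unique and $x_\delta$ has exponent $\delta$. There are no further exponents, because there are only $|W|-1$ variables.

If $W=\Lambda$, copositivity of $X$ forces $x\ge0$. A matrix with nonpositive off-diagonal entries is copositive if and only if it is positive semidefinite. So the feasible set does not change. ∎

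## 3 Exponents in hyperbolic programming

In this section, we prove that no other exponent sets occur in hyperbolic programming.

A real homogeneous polynomial $h$ is *hyperbolic* in direction $e$ if $h(e)>0$ and $t\mapsto h(z+te)$ has only real zeros for every real $z$. Its *hyperbolicity cone* is the closure of the component of $\{h\neq0\}$ containing $e$. We call $\deg h$ the degree of this cone. Thus $\mathcal S^k_+$ has degree $k$, a second order cone has degree $2$, and $\mathbb R_+$ has degree $1$. We use hyperbolicity in the following form.

**Definition 3.1.** A real polynomial $f$ *cuts out* a closed convex set $C\subseteq V$ with nonempty interior if $f$ vanishes on $\operatorname{bd}C$ and has no zero in $\operatorname{int}C+iV$.

By Gårding's theorem [Går59], a hyperbolicity cone is convex and $h$ is hyperbolic in each of its interior directions. So $h$ cuts out its cone. Conversely, it is immediate from the definition that a cone cut out by a homogeneous polynomial is a hyperbolicity cone.

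**Lemma 3.2.** Let $f_t$ cut out $C_t$. Suppose that $C_t\to C_0$ with $\operatorname{int}C_0\neq\emptyset$, and that the $f_t$ have bounded degree and converge to $f_0\ne0$. Then $f_0$ cuts out $C_0$.

*Proof.* By Hurwitz's theorem, $f_0$ has no zero in $\operatorname{int}C_0+iV$. Suppose that $z\in\operatorname{bd}C_0$ and $f_0(z)\ne0$. Eventually a fixed small ball around $z$ meets $\operatorname{int}C_t$ and contains no zero of $f_t$. The ball then lies in $C_t$, and hence in $C_0$, a contradiction. ∎

The next lemma removes the need for Slater's condition. It is a version of the known fact that faces of hyperbolicity cones are hyperbolicity cones, see [LRS24].

**Lemma 3.3.** For $j=1,\dots,N$, let $L_j$ be a linear map and $\mathcal K_j$ a hyperbolicity cone of degree $k_j$. In its span $V$, the cone $C=\{z\mid L_jz\in\mathcal K_j\text{ for all }j\}$ is cut out by a product $f_1\cdots f_N$ of homogeneous polynomials with $\deg f_j\le k_j$.

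*Proof.* Let $h_j$ and $e_j$ define $\mathcal K_j$. For $\eta>0$, the system $L_jz+\eta e_j\in\mathcal K_j$ has the Slater point $0$. So its solution set in $V$ is cut out by $\prod_jh_j(L_jz+\eta e_j)$. These sets decrease to $C$ as $\eta\downarrow0$. On $V$, write $h_j(L_jz+\eta e_j)=\eta^{m_j}(f_j(z)+O(\eta))$ with $f_j\ne0$, and apply Lemma 3.2. ∎

A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. The following is a special case of Brändén's theorem on the supports of stable polynomials [Brä07]. We include a direct proof.

**Lemma 3.4.** Let $f$ be stable, and suppose that its homogeneous part of highest degree is a multiple of the monomial $y^a$. Then every monomial of $f$ divides $y^a$. If $f$ has a second monomial, then it has one of degree $|a|-1$ or $|a|-2$.

*Proof.* Fix a variable, say $y_1$, and write $y=(y_1,y')$. By the Gauss–Lucas theorem, $g=\partial_1^{a_1}f$ is stable. Its highest part is a multiple of a monomial in $y'$, of degree $d=|a|-a_1$. We claim that $g$ does not depend on $y_1$. This is clear if $d=0$.

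Otherwise fix a real $y'$ and a $\zeta$ with $\operatorname{Im}\zeta>0$, and consider $\tau\mapsto g(\zeta,y'+\tau\mathbf 1)$. This polynomial has degree $d$, and its two leading coefficients are real because they do not involve $\zeta$. Its zeros therefore have a real sum. None of them has positive imaginary part, so all are real. Hence $g(\zeta,y')$ is real for all $\zeta$ in the upper half-plane, and so it is constant in $\zeta$. This proves the claim and the first statement.

For $y>0$, the polynomial $\tau\mapsto f(\tau y)$ has only real zeros. If $f$ has no monomial of degree $|a|-1$ or $|a|-2$, the squares of these zeros sum to $0$. Then all zeros vanish, and $f$ is a multiple of $y^a$. ∎

We can now prove the central result.

**Theorem 3.5.** Let $(C,\ell,w)$ be a weighted cone with exponent set $W$. Suppose that $C$ is cut out by a product $f_1\cdots f_N$ of homogeneous polynomials. Then there are sets $\Lambda_j\subseteq W$ with $|\Lambda_j|\le\deg f_j$ such that the following hold.

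(a) Every $\delta\in W\setminus\{w_1,\dots,w_m\}$ is the midpoint of two distinct elements of one of the sets $\Lambda_j$.

(b) The sum of the spaces $V_\lambda$ with $\lambda\in\Lambda_1\cup\dots\cup\Lambda_N$ meets $\operatorname{int}C_0$.

*Proof.* Write $f_j(g_\varepsilon z)=\varepsilon^{D_j}(f_j^0(z)+o(1))$ with $f^0_j\ne0$. Then $f_j^0\circ g_t=t^{D_j}f_j^0$. By Lemma 3.2, the product of the $f_j^0$ cuts out $C_0$.

Choose $\hat z\in\operatorname{int}C_0$ whose components $\hat z_\lambda\in V_\lambda$ are all nonzero. For $y\in\mathbb R^W$ put

$$
z(y)=\sum_{\lambda\in W}y_\lambda\hat z_\lambda,\qquad r_j(y)=f_j^0(z(y)),\qquad
\Gamma=\{y\mid z(y)\in\operatorname{int}C_0\}. \tag{3.1}
$$

The polynomials $r_j$ have no zeros in $\Gamma+i\mathbb R^W$, and their product vanishes on $\operatorname{bd}\Gamma$. Every monomial $y^b$ of $r_j$ satisfies

$$
\sum_\lambda b_\lambda=\deg f_j,\qquad \sum_\lambda\lambda b_\lambda=D_j. \tag{3.2}
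$$

Choose a strictly convex function $\varphi$ on $W$ such that, for each $j$, the numbers $\langle\varphi,b\rangle$ are different for different monomials $y^b$ of $r_j$. This is possible because the strictly convex functions form a nonempty open subset of $\mathbb R^W$. Let $y^{a^j}$ be the monomial of $r_j$ with the largest value, and define

$$
\Lambda_j=\{\lambda\in W\mid a^j_\lambda>0\}.
$$

Clearly $|\Lambda_j|\le\deg f_j$. Put $T_sy=(s^{\varphi(\lambda)}y_\lambda)_\lambda$. We first show:

$$
\text{every compact subset of }\{y>0\}\text{ lies in }T_s^{-1}\Gamma\text{ for all large }s. \tag{3.3}
$$

By Lemma 2.2(a), the convex cone $\Gamma$ contains $(s^{\chi(\lambda)})_\lambda$ for every affine function $\chi$. For each $\lambda_0\in W$, some affine $\chi$ agrees with $\varphi$ at $\lambda_0$ and is smaller on the rest of $W$. Thus $T_s^{-1}\Gamma$ contains vectors tending to each of the unit vectors as $s\to\infty$. Taking positive combinations gives (3.3).

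(b) Let $y_\lambda=1$ on $\bigcup_j\Lambda_j$ and $y_\lambda=t$ elsewhere. For large $s$, the term with exponent $a^j$ dominates $r_j(T_sy)$ uniformly in $t\in[0,1]$. So no $r_j$ vanishes on the segment formed by these points $T_sy$. The endpoint with $t=1$ lies in $\Gamma$ by (3.3). Hence so does the endpoint with $t=0$.

(a) Fix $\delta\in W\setminus\{w_1,\dots,w_m\}$ and write $y=(y',y_\delta)$.

Suppose first that every $r_j$ has degree exactly $a^j_\delta$ in $y_\delta$. For large $s$, the term with exponent $a^j$ then dominates $r_j(T_s(\mathbf 1,t))$ uniformly in $t\ge1$. The ray formed by the points $T_s(\mathbf 1,t)$ starts in $\Gamma$ and never meets its boundary. Hence $\hat z_\delta\in C_0$, contrary to Lemma 2.2(b).

So for some $j$ the polynomial $r=r_j$ has a monomial $y^b$ with $b_\delta>a_\delta$, where $a=a^j$. Define

$$
\psi=\min_b\frac{\langle\varphi,a-b\rangle}{b_\delta-a_\delta}>0,
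$$

the minimum being taken over these monomials. Let $\tilde\varphi$ be $\varphi$ with its value at $\delta$ increased by $\psi$. The monomial $y^a$ still has maximal $\tilde\varphi$-weight in $r$. At least one other monomial ties with it, and each that does has $b_\delta>a_\delta$. The terms of maximal weight therefore sum to

$$
y_\delta^{a_\delta}\,Q(y',y_\delta),
$$

where $Q$ is homogeneous, $Q$ depends on $y_\delta$, and $Q(y',0)$ is a nonzero multiple of $(y')^{a'}$.

As $s\to\infty$, we have locally uniformly in $y'$

$$
s^{-\langle\tilde\varphi,a\rangle}\,r\big(T_s(y',\,1-is^{\psi})\big)\ \longrightarrow\ (-i)^{a_\delta}Q(y',-i).
$$

The real part of the argument of $r$ is $T_s(\operatorname{Re}y',1)$. By (3.3), the left side eventually has no zero on any given compact subset of $\{\operatorname{Re}y'>0\}$. The limit is not the zero polynomial, since its highest part in $y'$ is a nonzero multiple of $(y')^{a'}$. By Hurwitz's theorem it has no zero with $\operatorname{Re}y'>0$. Since $Q$ is homogeneous, this says that $Q(\,\cdot\,,1)$ is stable.

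Lemma 3.4 applies to $Q(\,\cdot\,,1)$. It shows that $r$ has a monomial

$$
y^a\,\frac{y_\delta}{y_\lambda}\qquad\text{or}\qquad y^a\,\frac{y_\delta^2}{y_\lambda y_{\lambda'}}
\qquad\text{with }\lambda,\lambda'\in\Lambda_j\setminus\{\delta\}.
$$

By (3.2), the first would give $\delta=\lambda$, which is impossible. The second gives $2\delta=\lambda+\lambda'$, and $\lambda\ne\lambda'$ because $\lambda\ne\delta$. ∎

For the program $(P)$ we obtain a complete classification. Additional linear inequalities do not affect it.

**Theorem 3.6.** Let $k\ge2$. The following are equivalent for a set $W\subset[0,1]$.

(a) $W$ is the exponent set of a program $(P)$ satisfying Assumption 1.1 with $\mathcal K=\mathcal K_1\times\mathbb R^s_+$, where $\mathcal K_1$ is a hyperbolicity cone of degree at most $k$ and $s\ge0$.

(b) $W$ is the exponent set of an SDP with matrices of order at most $k$, a Slater point and a unique maximizer.

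(c) There is a mediated set $\Lambda$ with $|\Lambda|\le k$ and $\Lambda\subseteq W\subseteq\frac12(\Lambda+\Lambda)$.

Every such set $W$ is mediated.

*Proof.* Proposition 2.3 gives (c) ⇒ (b), and (b) ⇒ (a) is trivial.

Assume (a). Apply Lemma 3.3 and Theorem 3.5 to (2.2), with $f_1$ belonging to $\mathcal K_1$. All other factors have degree at most one, so they provide no midpoints. Thus every $\delta\in W\setminus\{0,1\}$ has two distinct parents in $\Lambda_1$. Put $\Lambda=\Lambda_1\cup\{0,1\}$. It remains to check that $|\Lambda|\le k$. This is clear if $W=\{0,1\}$. Otherwise the smallest element of $W\setminus\{0,1\}$ has the parent $0$ and the largest has the parent $1$, so $\Lambda=\Lambda_1$.

The last statement is immediate from (c). ∎

**Corollary 3.7.** A program as in Theorem 3.6(a) has exact order $p=1/\theta$, where $\theta=\min(W\setminus\{0\})$. Moreover:

(a) The number $p$ is rational, with numerator at most $2^{\min(n,k)-1}$. Either $p=1$ or $p\ge2$.

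(b) For given $k$, the possible exact orders are $1$ and the numbers $2/\lambda$, where $\lambda$ belongs to a mediated set $\Lambda$ with $|\Lambda|\le k$ and $0<\lambda\le2\min(\Lambda\setminus\{0\})$.

(c) For at most $n$ variables and unrestricted $k$, the possible exact orders are the numbers $1/\min(W\setminus\{0\})$ with $W$ mediated and $|W|\le n+1$. Every rational $p\ge2$ occurs for some $n$.

All these orders are attained by unique maximizers in SDP.

*Proof.* A form of exponent $\theta$ is constant on $\mathcal F^*$, so no order is smaller than $1/\theta$. For a unique maximizer we have already seen that $1/\theta$ is an order.

In general, let $G$ be the face $C\cap\{c^Tx=0\}$ of the cone (2.2). Every nonzero form vanishing on $G$ has positive exponent, so $\operatorname{dist}(z,\operatorname{span}G)=O(\varepsilon^\theta)$ on $S_\varepsilon$. By [LRS24], hyperbolicity cones are amenable: for each face $G$ there is a $\kappa$ with $\operatorname{dist}(z,G)\le\kappa\operatorname{dist}(z,C)$ for all $z\in\operatorname{span}G$. Applying this to the projection of $z\in S_\varepsilon$ onto $\operatorname{span}G$ gives $\operatorname{dist}(z,G)=O(\varepsilon^\theta)$. Taking $z=(1,x)$, we obtain $\operatorname{dist}(x,\mathcal F^*)=O(\varepsilon^\theta)$ on $\mathcal F_\varepsilon$.

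The bound in (a) follows from Lemma 2.1 applied to $W$ and to $\Lambda$. If $\theta\ne1$, its parents are $0$ and $2\theta$, so $\theta\le\frac12$.

For (b), this shows that $\lambda=2\theta$ lies in $\Lambda$, and clearly $\theta\le\min(\Lambda\setminus\{0\})$. Conversely, take $W=\Lambda\cup\{\lambda/2\}$.

For (c), use $|W|\le n+1$ and Proposition 2.3. Finally, if $a\ge2b$ are positive integers, then $\{0\}\cup\{j/a\mid b\le j\le a\}$ is mediated and gives $p=a/b$. ∎

**Semidefinite programming:** By Lemma 2.1, the mediated sets with $k$ elements can be listed by checking denominators up to $2^{k-2}$. Table 3.1 shows the resulting orders.

| $k$ | exact orders that first occur for $k\times k$ matrices |
|---|---|
| 1 | $1$ |
| 2 | $2$ |
| 3 | $4$ |
| 4 | $\frac83,\ 3,\ 6,\ 8$ |
| 5 | $\frac{16}7,\ \frac73,\ \frac{12}5,\ \frac52,\ \frac{14}5,\ \frac{16}5,\ \frac{10}3,\ \frac{14}3,\ 5,\ \frac{16}3,\ 7,\ 10,\ 12,\ 14,\ 16$ |

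Table 3.1: All exact orders for $k\le5$.

**Example 3.8.** [SDP with $n=k=4$ and exact order $8/3$] For $\Lambda=\{0,\frac12,\frac34,1\}$ and $W=\Lambda\cup\{\frac38\}$, Proposition 2.3 gives, after renaming the variables and multiplying the matrix by $4$,

$$
\max\ -x_1\quad\text{s.t.}\quad
\begin{pmatrix}4&0&-x_4&-x_2\\0&4x_2&0&-x_3\\-x_4&0&4x_3&0\\-x_2&-x_3&0&4x_1\end{pmatrix}\in\mathcal S^4_+ .
$$

The variables $x_1,\dots,x_4$ have exponents $1,\frac12,\frac34,\frac38$. No smaller SDP has a non-integer exact order.

**Remark 3.9.** The same list governs error bounds. Let $\mathcal K$ be a hyperbolicity cone of degree $k\ge2$ with interior point $e$. Let $\Pi$ be a polytope such that $F=\{x\in\Pi\mid B-\mathcal Ax\in\mathcal K\}$ is nonempty. The least $\eta\ge0$ with $B-\mathcal Ax+\eta e\in\mathcal K$ is comparable to $\operatorname{dist}(B-\mathcal Ax,\mathcal K)$. Apply Corollary 3.7 to the problem of minimizing $\eta$ over $x\in\Pi$. It follows that there is a largest $\theta\in(0,1]$ for which a bound

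$$
\operatorname{dist}(x,F)\le\kappa\operatorname{dist}(B-\mathcal Ax,\mathcal K)^\theta\qquad(x\in\Pi)
$$

holds, and that $1/\theta$ is one of the numbers in Corollary 3.7(b).

## 4 Exponents in copositive programming

We now turn to the cone $\mathcal{COP}^k$ of symmetric matrices $X$ with $u^TXu\ge0$ for all $u\ge0$. We reduce it to the semidefinite case by keeping only some principal submatrices $X_J$.

**Lemma 4.1.** Let $\Pi$ be a polytope, $G$ a continuous concave function on $\Pi$, and $L$ a linear map into $\mathcal S^k$ with $L(y)\in\mathcal{COP}^k$ for some $y\in\Pi$. Then there are a family $\mathcal J$ of subsets of $\{1,\dots,k\}$ and a point $y^*$ that maximizes $G$ on both

$$
\{y\in\Pi\mid L(y)\in\mathcal{COP}^k\}\qquad\text{and}\qquad\{y\in\Pi\mid L(y)_J\succeq0\text{ for all }J\in\mathcal J\}.
$$

*Proof.* For $\eta>0$, let $y^\eta$ maximize $G$ on $\Pi$ subject to $L(y)+\eta I\in\mathcal{COP}^k$. Slater's condition holds. So there is a multiplier $Y=\sum_iu_iu_i^T$ with $u_i\ge0$ such that $\langle Y,L(y^\eta)+\eta I\rangle=0$ and

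$$
G(y)+\langle Y,L(y)+\eta I\rangle\le G(y^\eta)\qquad\text{for all }y\in\Pi. \tag{4.1}
$$

Let $\mathcal J$ consist of the supports of the $u_i$. On the coordinate subspace given by its support $J$, the vector $u_i$ is a local minimizer of the quadratic form of $L(y^\eta)+\eta I$. Hence $(L(y^\eta)+\eta I)_J\succeq0$.

Let $\eta\to0$ along a sequence on which $\mathcal J$ is constant and $y^\eta\to y^*$. Then $y^*$ lies in both sets. For $y$ in either set, the inner product in (4.1) is nonnegative. So $G(y)\le G(y^*)$. ∎

**Theorem 4.2.** The exponent sets of copositive programs with at most $n$ variables that satisfy Assumption 1.1 are exactly the mediated sets with at most $n+1$ elements.

*Proof.* All these sets occur by Proposition 2.3. Conversely, form the weighted cone (2.2) of a copositive program, and let $W$ be its exponent set. We construct a spectrahedral weighted cone with the same weights and the same exponent set.

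Choose $\hat z\in\operatorname{int}C_0$ with nonzero components, and identify $y\in\mathbb R^W$ with $z(y)$ as in (3.1). Write $L(y)$ for the matrix $x_0B-\mathcal Ax$ at this point. By Lemma 2.2 and its proof, there are $\kappa,R>0$ such that, for small $\varepsilon$, the point $(\kappa\varepsilon^\lambda)_\lambda$ lies in $S_\varepsilon$ and every $y\in S_\varepsilon$ satisfies $|y_\lambda|\le R\varepsilon^\lambda$. Apply Lemma 4.1 to the geometric mean $G$ of the $y_\lambda$ on

$$
\Pi=\{y\mid0\le y_\lambda\le2R\varepsilon^\lambda\ (\lambda\in W),\quad0\le\ell_i(y)\le\varepsilon^{w_i}\ (i=1,2)\}.
$$

The maximizer $y^*$ lies in $S_\varepsilon$, so $y^*_\lambda\le R\varepsilon^\lambda$. Also $\prod_\lambda y^*_\lambda\ge\prod_\lambda\kappa\varepsilon^\lambda$. Hence $y^*_\lambda\asymp\varepsilon^\lambda$ for every $\lambda$.

One family $\mathcal J$ occurs along a sequence $\varepsilon\to0$. Put

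$$
C'=\{y\ge0\mid\ell_1(y)\ge0,\ \ell_2(y)\ge0,\ L(y)_J\succeq0\text{ for all }J\in\mathcal J\}
$$

and $S'_\varepsilon=\{y\in C'\mid\ell_i(y)\le\varepsilon^{w_i},\ i=1,2\}$. The bounds $y_\lambda\le2R\varepsilon^\lambda$ are inactive at $y^*$. So, along our sequence, $y^*$ maximizes $G$ on $S'_\varepsilon$. The first order optimality condition reads

$$
\sum_\lambda y_\lambda/y_\lambda^*\le|W|\qquad\text{for all }y\in S'_\varepsilon .
$$

Thus $S'_\varepsilon$ is bounded, which shows that $(C',\ell,w)$ is a weighted cone. The same inequality shows that the form $y_\lambda$ has exponent $\lambda$ on $C'$. Since $\dim C'\le|W|$, the exponent set of $C'$ is $W$. By Lemma 3.3 and Theorem 3.5, it is mediated. ∎

**Corollary 4.3.** Under Assumption 1.1, unique maximizers of copositive and of semidefinite programs with at most $n$ variables have the same possible exact orders. In particular, the exact order of a unique maximizer in COP is rational with numerator at most $2^{n-1}$, whatever the size of the matrices. A maximizer of some order $p<2$ is of first order.

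We do not determine the list of orders in COP for a prescribed matrix size.

## 5 Analyticity of the central path

Let $\mathcal K$ be the hyperbolicity cone of $h$, and suppose that Slater's condition holds. The *central path* consists of the maximizers $x(\mu)$, $\mu>0$, of

$$
c^Tx/\mu+\log h(B-\mathcal Ax)
$$

over the strictly feasible points. It need not be analytic at $\mu=0$. For SDP, Basu and Mohammad-Nezhad [BM24] showed that it becomes analytic after a substitution $\mu=\tau^q$ with $q\le2^{O(k^4)}$. See also [MST26] for weighted paths. Theorem 3.5 gives the sharp bound.

**Theorem 5.1.** Let $h$ have degree $k\ge2$, and let Slater's condition and Assumption 1.1 hold. Then there is a positive integer $q\le2^{k-2}$ such that $\tau\mapsto x(\tau^q)$ extends analytically to $\tau=0$. For every $k\ge2$, some SDP with $k\times k$ matrices requires $q=2^{k-2}$.

*Proof.* The cone (2.2) is cut out by $x_0f$, where $f(x_0,x)=h(x_0B-\mathcal Ax)$. We may take $x_0$ and suitable linear forms in $x$ as the coordinates in (2.1). Let $f^0$, $D$ and $\Lambda$ belong to $f$ as in the proofs of Theorems 3.5 and 3.6. Let $q\le2^{k-2}$ be a common denominator of $\Lambda$.

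The numbers $2q\delta$ with $\delta\in W$ are integers. For real $\tau$, let $E_\tau$ multiply the coordinates of exponent $\delta$ by $\tau^{2q\delta}$. Then

$$
\Phi(\xi,\tau)=\tau^{-2qD}f(1,E_\tau\xi)
$$

is a polynomial with $\Phi(\xi,0)=f^0(1,\xi)$. The form $c^Tx$ involves only coordinates of exponent $1$. So, for $\mu=\tau^{2q}$ and $x=E_\tau\xi$, the equation of the central path becomes

$$
c+\nabla_\xi\log|\Phi(\xi,\tau)|=0. \tag{5.1}
$$

Let $\Omega=\{\xi\mid(1,\xi)\in\operatorname{int}C_0\}$. The polynomial $\Phi(\cdot,0)$ vanishes on $\operatorname{bd}\Omega$. By Lemma 2.2(b), we have $\|\xi\|\le R\max(1,-c^T\xi)$ on $\Omega$. Hence $c^T\xi+\log|\Phi(\xi,0)|$ attains its maximum on $\Omega$, and $\Omega$ contains no line.

For $\xi\in\Omega$ and $u\ne0$, hyperbolicity of $f^0$ gives $\Phi(\xi+tu,0)=\Phi(\xi,0)\prod_i(1+\beta_it)$ with real $\beta_i$. Not all $\beta_i$ vanish, since the line leaves $\Omega$. The second derivative of the logarithm at $t=0$ is therefore $-\sum_i\beta_i^2<0$.

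So at $\tau=0$, equation (5.1) has exactly one solution in $\Omega$, and its Jacobian there is nonsingular. The implicit function theorem gives an analytic solution $\xi(\tau)$. For small $\tau>0$ the point $E_\tau\xi(\tau)$ is strictly feasible, so it equals $x(\tau^{2q})$.

It remains to see that $E_\tau\xi(\tau)$ is even in $\tau$. Put $\sigma=E_{-1}$, acting trivially on $x_0$. We have $f^0\circ\sigma=\pm f^0$, so $\sigma$ permutes the components of $\{x_0f^0\ne0\}$. It is the identity on $V_\lambda$ for $\lambda\in\Lambda$, so it fixes a point of $\operatorname{int}C_0$ by Theorem 3.5(b). Hence $\sigma\Omega=\Omega$. Also $c^T\sigma\xi=c^T\xi$ and $\Phi(\xi,-\tau)=\pm\Phi(\sigma\xi,\tau)$. By uniqueness, $\sigma\xi(-\tau)=\xi(\tau)$, which is the required evenness.

For sharpness, use Proposition 2.3 with $W=\Lambda=\{0,2^{2-k},\dots,\frac12,1\}$. Each coordinate $x_\delta$ is nonnegative on $C$, and hence positive on $\Omega$. Thus $x_\delta(\mu)\asymp\mu^\delta$, and $q$ must be a multiple of $2^{k-2}$. ∎

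In SDP, the dual path $\mu(B-\mathcal Ax(\mu))^{-1}$ is bounded as $\mu\downarrow0$ by Slater's condition. So the same substitution makes it analytic as well.

## 6 Representations of geometric means

Finally, we use Theorem 3.5 to bound the size of conic representations from below. Let $m\ge2$, and let $\alpha\in\mathbb Q^m$ have positive entries with sum $1$. A *representation* of $x^\alpha=x_1^{\alpha_1}\cdots x_m^{\alpha_m}$ over $\mathcal K$ is a formula

$$
x^\alpha=\sup\{y\mid B-\mathcal A(x,y,u)\in\mathcal K\times\mathbb R^s_+\text{ for some }u\}\qquad\text{for all }x>0 .
$$

Neither the auxiliary variables $u$ nor the $s$ linear inequalities are counted.

The classical representations use inequalities of the form $y_1^2\le y_2y_3$ [BN01, MVYK13]. Minimal representations of this special form are described by mediated sets in [Wan24, BMA24]. For unrestricted semidefinite representations with $m=2$, the degree bound of [FS18] gives a lower bound of order $\sqrt{\log d}$, where $d$ is the denominator of $\alpha$. We determine the exact minimum.

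Let $\Delta\subset\mathbb R^m$ be the standard simplex. A finite subset of $\Delta$ is *mediated* if it contains the vertices and each of its other points is the midpoint of two distinct points of the set.

**Theorem 6.1.**

(a) The least number of second order cones, of arbitrary dimensions, over whose product $x^\alpha$ has a representation is

$$
\min\{|M|-m\mid M\text{ mediated},\ \alpha\in M\}.
$$

(b) The least $k$ for which $x^\alpha$ has a representation over $\mathcal S^k_+$ is

$$
\min\{|\Lambda|\mid\Lambda\text{ mediated},\ \alpha\in\tfrac12(\Lambda+\Lambda)\}.
$$

There is no representation over a hyperbolicity cone of smaller degree.

*Proof.* We start with the upper bounds, which follow the standard constructions. In case (b), put $M=\frac12(\Lambda+\Lambda)$ and choose all parents in $\Lambda$. Take variables $y_\nu$ for $\nu\in M$, equal to $x_i$ at the $i$th vertex and to $y$ at $\alpha$. Impose

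$$
\text{(a)}\quad\begin{pmatrix}y_\lambda&y_\nu\\y_\nu&y_{\lambda'}\end{pmatrix}\succeq0\ \text{ for each non-vertex }\nu\text{ with parents }\lambda,\lambda',
\qquad\text{(b)}\quad\big(y_{(\lambda+\lambda')/2}\big)_{\lambda,\lambda'\in\Lambda}\succeq0 .
$$

In both cases $y_\nu=x^\nu$ is feasible, and feasibility implies $y_\nu^2\le y_\lambda y_{\lambda'}$. If a non-vertex maximizes $|y_\nu|/x^\nu$, then so do both its parents. An extreme point of the convex hull of the maximizers is therefore a vertex of $\Delta$. So the maximum is $1$, and $y\le x^\alpha$.

For the lower bounds, take a representation over a product of hyperbolicity cones. Replace $B$ by $(\sum_ix_i)B$ and add the inequalities $x\ge0$ and $y\ge0$. This defines a cone $C$, cut out by a product $f_1\cdots f_N$ as in Lemma 3.3. It has two properties:

- On $C$ we have $x\ge0$ and $0\le y\le x^\alpha$. At points with some $x_i=0$ this follows by continuity.
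- For each $x>0$, the supremum of $y$ over the corresponding points of $C$ is $x^\alpha$.

Suppose that all $x_i$ vanish at some $z_0\in C\setminus\{0\}$. Then $y$ vanishes there too. We pass to the localization at $z_0$ in the sense of [ABG70]. As $t\to\infty$, the sets $C-tz_0$ converge to the closure of $C+\mathbb Rz_0$. By Lemma 3.2, this cone is cut out by the product of the leading coefficients in $t$ of the polynomials $f_j(z+tz_0)$. These coefficients are homogeneous of degree at most $\deg f_j$, and they are invariant under translation by $z_0$. Taking the quotient by $\mathbb Rz_0$ lowers the dimension and preserves both properties.

After finitely many such steps, $(C,(x_1,\dots,x_m),w)$ is a weighted cone for every $w\in\mathbb Z^m$. Let $Z$ consist of $\alpha$ and of all points of $\Delta$ with a common denominator at most $2^{\dim C}$. Choose $w$ such that $\nu\mapsto w^T\nu$ is injective on the finite set $Z$. By the two properties, $x_i$ has exponent $w_i$ and $y$ has exponent $w^T\alpha$.

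Let $W$ be the exponent set and $W_0=\{w_1,\dots,w_m\}$. Theorem 3.5 provides parents for every element of $W\setminus W_0$. Send $w_i$ to the $i$th vertex of $\Delta$, and extend this by Lemma 2.1 to a map $\nu:W\to Z$. The uniqueness in that lemma gives $w^T\nu(\delta)=\delta$. So $\nu$ is injective, $M=\nu(W)$ is mediated, and $\nu(w^T\alpha)=\alpha$ by the choice of $w$.

In case (a), a factor belonging to a second order cone has $|\Lambda_j|\le2$, so it provides at most one midpoint. Linear factors provide none. Hence $|M|-m$ is at most the number of second order cones.

In case (b), all parents lie in a single set $\Lambda_1$, whose size is at most the degree of $\mathcal K$. Every $w_i$ is a parent, because otherwise $\alpha_i$ would vanish. Thus $\Lambda=\nu(\Lambda_1)$ is mediated and $\alpha\in\frac12(\Lambda+\Lambda)$. ∎

For two variables, both minima can be evaluated. The halving construction in the proof below goes back to [MVYK13], see also [Wan24].

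**Corollary 6.2.** Let $\alpha\in(0,1)$ be rational with denominator $d$ in lowest terms. The least number of second order cones in a representation of $x_1^\alpha x_2^{1-\alpha}$ is $\lceil\log_2d\rceil$. The least matrix order of a semidefinite representation is

$$
\lceil\log_2d\rceil+1\quad\text{if }d\text{ is even},\qquad\lceil\log_2d\rceil+2\quad\text{if }d\text{ is odd}.
$$

*Proof.* Identify $\Delta$ with $[0,1]$. The lower bounds follow from Theorem 6.1 and Lemma 2.1, since $2\alpha$ has denominator $d/2$ or $d$, respectively.

For the upper bounds, we show that every $\beta=b/q\in(0,1)$ lies in a mediated set with at most $N+2$ elements, where $N=\lceil\log_2q\rceil$. The number $\beta$ is the mean of the three points $1,0,\beta$ with weights $b$, $q-b$ and $2^N-q$.

Repeat the following step $N$ times. If two weights $n_1\le n_2$ are odd, replace the point of weight $n_1$ by the midpoint of the two points, and replace these weights by $2n_1$ and $n_2-n_1$. All weights are now even, and we halve them.

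The mean never changes, and the most recently created midpoint always has positive weight. At the end the total weight is $1$, so the last midpoint equals $\beta$. When a value in $(0,1)$ is first created, it is the midpoint of two distinct values. Hence $0$, $1$ and the at most $N$ created points form the required set.

Apply this with $\beta=\alpha$ for second order cones. For the semidefinite case, let $\beta$ be the fractional part of $2\alpha$, or take $\Lambda=\{0,1\}$ if $\alpha=\frac12$. ∎
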